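# The exact minimax risk of integrative sparse principal component analysis with bounded sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Fan, Zhang and Ma proposed integrative sparse principal component analysis (iSPCA) for $M$ independent Gaussian datasets. They gave a consistency rate as the dimension $d$ grows, but this rate shows no gain from integration. We first prove that their estimator, suitably tuned and under a minimum loading condition, attains the optimal polynomial rate. We then drop the minimum loading condition and determine the minimax risk with its leading constant. Here the sample sizes are bounded and at least three, at most $s$ variables are relevant, $s\to\infty$, $s/d\to0$, and each leading eigenvalue is of specified size and exceeds the others by a factor of order at least $s\ln^4(d/s)$. The remaining covariance structure is arbitrary and unknown. For a common sample size $n$, the known-support risk is attainable if and only if $M/\ln(d/s)$ asymptotically reaches an explicit constant depending on $n$. For well-aligned eigenvectors, agreement of the signs of the loadings strictly lowers this constant, although it has no first-order value when $M=o\{\ln(d/s)\}$.

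*AMS subject classifications:* 62H25, 62C20

*Keywords:* Integrative analysis; Minimax risk; Sign agreement; Sparse PCA

## 1. Introduction

When many variables are measured on few subjects, principal component analysis (PCA) can be inconsistent [13,14], and sparsity is the usual remedy. Minimax rates for sparse PCA with a single dataset are established in [3,4,20]. The high dimension, low sample size setting is studied in [18,23]. In particular, Shen, Shen and Marron [18] prove consistency of thresholded and penalized estimators with a fixed sample size.

Fang et al. [10] extend this theory to $M$ independent datasets. Their iSPCA$_S$ estimator encourages the leading eigenvectors to have common supports and common signs. Their main theorem gives each estimated direction a single-dataset rate of the type in [18]. It leaves open what the optimal error is, and how much common supports or common signs reduce it.

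Later work gives rates for related problems. Multiview and grouped sparse PCA [21,22] concern eigenvectors of one covariance matrix, with a growing sample size. Multi-task PCA [16] concerns non-sparse eigenspaces that are close to one another. For regression and normal means, rates under group sparsity are given in [1,17], support recovery is studied in [15], and sign-coherent groups are studied in [5]. The closest exact constants concern normal means with known variance. The risk per nonzero entry is $2\ln(d/s)$ [7], and the same holds per block for a fixed block size [6]. Support knowledge is asymptotically free when the block size diverges at a fixed sparsity fraction [8]. To our knowledge, no exact risk is available for sparse PCA with multiple datasets.

This article makes two contributions, both for Gaussian data with bounded sample sizes. Theorem 1 more than doubles the rate exponent of [10] for the same estimator and removes the mixing condition. It uses a lower bound on the tuning parameter, and some such bound is necessary. Theorem 2, the main result, gives the exact asymptotic minimax risk under a large-spike condition, with and without sign agreement. It covers $M=o\{\ln(d/s)\}$ with possibly unequal sample sizes, and $M\to\infty$ with equal ones. The constants are not those of the normal means model, because with bounded sample sizes the realized signal strengths stay random and the noise variances cannot be estimated consistently.

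Section 2 presents the setting, the results and an algorithm. Section 3 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1. iSPCA with sign-based contrasted penalization

For $m\in\{1,\ldots,M\}$, let $X^{(m)}$ be a $d\times n_m$ data matrix with population covariance $\Sigma^{(m)}$. Denote the two largest eigenvalues by $\lambda_1^{(m)}>\lambda_2^{(m)}$, the leading unit eigenvector by $u_m=(u_{im})_{i\le d}$, and its support by $A^{(m)}$. We write $\sin(\hat u,u)$ for the sine of the acute angle between two lines.

Let $\tilde v_m$ be the first right singular vector of $X^{(m)}$, and let $\rho(t;\mu,a)=\mu\int_0^t\{1-x/(\mu a)\}_+dx$. The estimator in Theorem 1 of [10] is $\tilde u_m=\breve u_m/\|\breve u_m\|$, where $(\breve u_1,\ldots,\breve u_M)$ minimizes

$$
\sum_m\frac{\|X^{(m)}-\breve u_m\tilde v_m^\top\|_F^2}{2n_m}
+\sum_i\rho\Big(\sum_m\rho(|\breve u_{im}|;\mu_1,a);1,b\Big)
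+\frac{\mu_2}{2}\sum_i\sum_{m'<m}\Big(\frac{\breve u_{im}}{\sqrt{\breve u_{im}^2+\tau^2}}-\frac{\breve u_{im'}}{\sqrt{\breve u_{im'}^2+\tau^2}}\Big)^2. \tag{1}
$$

As in [10], $a,\tau>0$ are fixed and $b=Ma\mu_1^2/2$.

### 2.2. Integrative analysis under two similarity structures

Fix a sparsity level $s$, spike sizes $\lambda_m$ and noise bounds $\nu_m>0$. These, and $M$, may depend on $d$. Put

$$\ell=\ln(d/s),\qquad w_m=n_m\lambda_m/\nu_m.$$

Let $\mathcal P_{\mathbb R}$ be the class of all $M$-tuples of positive semidefinite matrices such that

$$\lambda_m\le\lambda_1^{(m)}\le(1+1/\ell)\lambda_m,\qquad\lambda_2^{(m)}\le\nu_m,\qquad\Big|\bigcup_mA^{(m)}\Big|\le s.$$

The supports may differ, and the nonzero loadings may be arbitrarily small.

The sign-coherent class $\mathcal P_{\mathbb R_+}$ consists of those members whose eigenvectors can be oriented so that

$$u_{im}u_{im'}\ge0\quad\text{and}\quad\langle u_m,u_{m'}\rangle\ge1/2\qquad\text{for all }i,m,m'.$$

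The second requirement allows the relative orientations to be estimated.

For $\mathbb D\in\{\mathbb R,\mathbb R_+\}$, where $\mathbb R_+=[0,\infty)$, the minimax risk is

$$R_{\mathbb D}=\inf_{\hat u_1,\ldots,\hat u_M}\ \sup_{\mathcal P_{\mathbb D}}\ \mathrm E\sum_{m=1}^Mw_m\sin^2(\hat u_m,u_m).$$

The weights put the datasets on a common scale. The oracle risk $R^{\rm or}_{\mathbb D}$ is defined in the same way, with all supports known to lie in $\{1,\ldots,s\}$.

### 2.3. Statistical properties

All limits are taken as $d\to\infty$. We use the following conditions.

**Condition 1.** The datasets are independent, and the columns of $X^{(m)}$ are iid $\mathcal N(0,\Sigma^{(m)})$.

**Condition 2.** $M$ and the $n_m$ are fixed, the $\lambda_2^{(m)}$ are bounded away from zero, $0\le\mu_2=o(\mu_1)$, and
$$\max_m\lambda_2^{(m)}\ln d=o(\mu_1^2),\qquad\mu_1^2=o\Big(\min_m\min_{i\in A^{(m)}}\lambda_1^{(m)}u_{im}^2\Big).$$

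**Condition 3.** $3\le n_m\le\bar n$ for a fixed $\bar n$, $s\to\infty$, and $\ell\to\infty$.

**Condition 4.** $\min_mw_m\ge s\ell^4$ and $\ln\sum_mw_m=o(s\ell)$.

Condition 2 is used only in Theorem 1. To interpret the conditions, recall the parametrization of [10]:
$$\lambda_1^{(m)}\asymp d^{\alpha_m},\quad\lambda_2^{(m)}\asymp d^{\theta_m},\quad|A^{(m)}|=\lfloor d^{\beta_m}\rfloor,\quad\min_{i\in A^{(m)}}u_{im}^2\asymp d^{-\eta_m},$$
with $0\le\theta_m<\alpha_m\le1$. Tunings that satisfy Condition 2 exist whenever $\max\theta_m<\min(\alpha_m-\eta_m)$. Condition 4 holds when $s\asymp d^\beta$ with $0<\beta<\min(\alpha_m-\theta_m)$ and $M$ is at most polynomial in $d$.

**Theorem 1.** *Under Conditions 1 and 2, every global minimizer of (1) has supports $A^{(1)},\ldots,A^{(M)}$ with probability tending to one, and for each $m$,*
$$\sin^2(\tilde u_m,u_m)=O_P\big(|A^{(m)}|\lambda_2^{(m)}/\lambda_1^{(m)}\big).$$
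*In the above parametrization this is $O_P(d^{\beta_m+\theta_m-\alpha_m})$. If $0<\beta_m<\alpha_m-\theta_m$, no estimator achieves a smaller order uniformly, even when the support is known and $\eta_m=\beta_m$.*

With the definition of rate in [18], the conclusion of [10] is $\sin^2(\tilde u_m,u_m)=o_P(d^{-\kappa/2})$, where
$$1-\min\alpha_m<\kappa<\min(\alpha_m-\eta_m)-\max\theta_m.$$
A unit vector has $\beta_m\le\eta_m$, so the exponent in Theorem 1 exceeds $\kappa$. The lower restriction on $\kappa$, which forces $\alpha_m>1/2$, also disappears.

No lower bound on $\mu_1$ is printed in [10], but one is needed. For negligible penalties the estimator is ordinary PCA, which can be strongly inconsistent when $\alpha_m<1$ [14]. Our lower bound is essentially the one used in [18].

The value of integration appears at a finer scale, and it is described by two quantities. Let $G_m\sim\chi^2_{n_m}/n_m$ be independent, and define

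$$c=c(n_1,\ldots,n_M)=\sup_{p\in\mathbb R_+^M}\Big(\sum_mp_m\Big)\Pr\Big(\sum_mp_mG_m\le1\Big). \tag{2}$$

For a common sample size $n$, let $G\sim\chi_n^2/n$ and $\omega=\mathrm E(1/G)=n/(n-2)$. For $\phi\in\mathbb R$ and $\sigma\in[0,1]$, put
$$x=(\sqrt G\phi,0,\ldots,0)^\top+\sigma\xi,$$
where $\xi$ is standard normal in $\mathbb R^n$ and independent of $G$. Let $P_{\phi,\sigma}$ be the law of $(y,q,G)=(x_1,\|x\|,G)$.

For probability measures $\pi$ on $\mathbb D\times[0,1]$ and $\pi_0$ on $[0,1]$, write $P_\pi=\int P_{\phi,\sigma}d\pi$ and $P^0_{\pi_0}=\int P_{0,\sigma}d\pi_0$. With KL denoting Kullback–Leibler divergence, define

$$I_{\mathbb D}(r)=\inf\Big\{\mathrm{KL}(P_\pi\|P^0_{\pi_0}):\ \int\phi^2d\pi=r,\ \pi_0\text{ arbitrary}\Big\}. \tag{3}$$

This is the least evidence per dataset that separates a variable of average squared signal $r$ from an irrelevant variable.

**Proposition 1.** *Let all sample sizes be at least three.*

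*(i) $1/2\le c\le1$, and $c\to1$ as $M\to\infty$.*

*(ii) Each $I_{\mathbb D}$ is a convex increasing bijection of $[0,\infty)$, and $\{r-1-\ln(1+r)\}/2\le I_{\mathbb D}(r)\le r/2$.*

*(iii) For $r>0$, let $a_r\in(0,1)$ solve $\mathrm E(a_r+rG)^{-1}+(n-1)/a_r=n$. Then*
$$I_{\mathbb R}(r)=\tfrac12\{r+n(a_r-1)-\mathrm E\ln(a_r+rG)-(n-1)\ln a_r\},$$
$$I_{\mathbb R_+}(r)\ge I_{\mathbb R}(r)+\frac1{12}\Big(\mathrm E\frac{rG}{a_r+rG}\Big)^2.$$

**Theorem 2.** *Suppose that Conditions 1, 3 and 4 hold, and let $\mathbb D\in\{\mathbb R,\mathbb R_+\}$.*

*(a) If $M=o(\ell)$, in particular if $M$ is fixed, then*
$$R_{\mathbb D}=\{2+o(1)\}\,c(n_1,\ldots,n_M)\,s\ell.$$

*(b) If $M\to\infty$ and all $n_m$ equal a fixed $n$, then*
$$R_{\mathbb D}=\{1+o(1)\}\,sM\max\Big\{\frac n{n-2},\ I_{\mathbb D}^{-1}\Big(\frac\ell M\Big)\Big\}.$$

By (a), a dataset analyzed alone has risk $2c(n_m)s\ell$ to first order. The *total* risk of $M=o(\ell)$ datasets analyzed jointly is asymptotically at most $2s\ell$. Part (b) shows where this gain stops.

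**Corollary 1.** *Under Conditions 1, 3 and 4 with a fixed common sample size $n$, we have $R^{\rm or}_{\mathbb D}=\{1+o(1)\}sM\omega$, and*
$$R_{\mathbb D}/R_{\mathbb D}^{\rm or}\to1\quad\Longleftrightarrow\quad\liminf M/\ell\ge1/I_{\mathbb D}(\omega).$$
*This threshold is strictly smaller for $\mathbb D=\mathbb R_+$. If $M/\ell\to x\in[0,\infty]$, then $R_{\mathbb R_+}/R_{\mathbb R}$ has a limit below one when $0<x<1/I_{\mathbb R}(\omega)$, and tends to one otherwise.*

As $n\to\infty$, the constant $1/I_{\mathbb R}(\omega)$ tends to $2/(1-\ln2)\approx6.52$. All our lower bounds for Theorem 2 use eigenvectors with $\langle u_m,u_{m'}\rangle\to1$. Hence the improvement on $\mathcal P_{\mathbb R_+}$ comes from the signs and not from the restriction on inner products.

### 2.4. Computation

With many datasets, variables are selected by a statistic built from the next lemma. Constructing tests from a saddle point is a known idea; see, e.g., [12]. Let $\mathcal X=\{(y,q,g):|y|\le q,\ g\ge0\}$, and write $Pf=\int f\,dP$.

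**Lemma 1.** *If $0<L<I_{\mathbb D}(r)$, there exist $t\in(0,1/2)$ and a continuous function $h$ on $\mathcal X$, with a finite limit at infinity, such that for all $\phi\in\mathbb D$ and $\sigma\in[0,1]$,*
$$P_{0,\sigma}e^{ty^2+h}\le1,\qquad t\sigma^2+P_{\phi,\sigma}h\ge L-tr. \tag{4}$$
*For $\mathbb D=\mathbb R$, $h$ can be taken even in $y$, and we always do so.*

**Algorithm 1.** Divide each $X^{(m)}$ by $\sqrt{\nu_m}$, and denote its rows by $x_{im}$.

1. *Initialize.* In each dataset, keep the $s$ rows of largest norm, in the manner of [13], and set the others to zero. Let $\hat W_m^{1/2}$ be the leading singular value of the result, with left and right singular vectors $\hat u_m^0,\hat v_m$. Let $m^*$ maximize $\hat W_m$, and orient each pair so that $\langle\hat u_m^0,\hat u_{m^*}^0\rangle\ge0$.

2. *Project.* Put $\hat G_m=\hat W_m/w_m$, $\hat y_{im}=\langle x_{im},\hat v_m\rangle$, $q_{im}=\|x_{im}\|$ and $\tilde y_{im}=\hat y_{im}/\hat G_m^{1/2}$.

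3. *Select and shrink,* by one of two rules.

   (A) For $M=o(\ell)$, fix $\delta>0$ and put $\hat\phi_{im}=\tilde y_{im}\mathbf 1\{\sum_{m'}\hat y_{im'}^2>2(1+\delta)\ell\}$.

   (B) For $\limsup\ell/M<L<I_{\mathbb D}(r)$, take $t,h$ from Lemma 1 and $K=\min(M,\ell)^{1/4}$. Compute
   $$T_i=\max_\pm\sum_m\{t\hat y_{im}^2+h(\pm\hat y_{im},q_{im},\hat G_m)\},\qquad\hat\sigma_{im}^2=\frac{q_{im}^2-\hat y_{im}^2}{(n-1)\hat G_m},$$
   $$\hat B_i=\sum_m\{\min(\tilde y_{im}^2,K^2)-\min(\hat\sigma_{im}^2,K)\}.$$
   If $T_i\le ML$, discard variable $i$ by setting $\hat\phi_{im}=0$ for all $m$. Otherwise, put $\hat\phi_{im}=\tilde y_{im}$ if $\hat B_i>M\omega$, and $\hat\phi_{im}=\mathrm{sign}(\tilde y_{im})(|\tilde y_{im}|-K)_+$ if $\hat B_i\le M\omega$.

4. *Standardize.* Return $\hat u_m=\hat\phi_m/\|\hat\phi_m\|$, or any unit vector if $\hat\phi_m=0$.

Given $h$, the algorithm needs $O(dM)$ operations and evaluations of $h$, apart from sorting. In the settings of Theorem 2, when $\ell/M$ converges in $[0,\infty]$, a suitable $\delta$ or $(L,r)$ brings its maximum risk within any prescribed factor greater than one of $R_{\mathbb D}$.

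## 3. Discussion

Under the conditions of Corollary 1, a common support reduces the risk per dataset by a factor of order $\min\{M,\ln(d/s)\}$. Common signs give a further constant factor, and only when $M$ is of order $\ln(d/s)$. In particular, for fixed $M$, a sign contrast cannot lower the first-order minimax risk, although it may help at particular parameter values.

Several restrictions remain. Algorithm 1 uses $s$, $\lambda_m$ and $\nu_m$, and we do not address adaptation to them. The function $h$ comes from an existence argument, and $I_{\mathbb R_+}$ is given by a convex program rather than in closed form. We do not claim that (1) attains the constants of Theorem 2, or that the power $\ell^4$ in Condition 4 is necessary.

## Appendix

Throughout, $C$ is a constant that does not depend on $d$. Under Condition 1,

$$X^{(m)}=\{\lambda_1^{(m)}\}^{1/2}u_mz_m^\top+N^{(m)},\qquad u_m^\top N^{(m)}=0, \tag{5}$$

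where $z_m$ is standard normal and independent of $N^{(m)}$. Each row of $N^{(m)}$ has iid centered normal entries with variance at most $\lambda_2^{(m)}$. The upper bounds never use independence between rows.

### Proof of Theorem 1

Fix $m$ and suppress it. By (5), $X^\top X=\lambda_1zz^\top+N^\top N$. Let $v'$ be a leading unit eigenvector of $N^\top N$. Comparing the quadratic forms at $\tilde v$ and $v'$ gives $|\langle z,\tilde v\rangle|\ge|\langle z,v'\rangle|$. Since $\langle z,v'\rangle$ is standard normal, $|\langle z,\tilde v\rangle|^{-1}=O_P(1)$.

Put $y=X\tilde v=\sqrt{\lambda_1}\langle z,\tilde v\rangle u+N\tilde v$. By a union bound, the largest row norm of $N$ is $O_P\{(\lambda_2\ln d)^{1/2}\}$. Condition 2 therefore yields
$$\max_{i\notin A}|y_i|/\mu_1\to0,\qquad\min_{i\in A}|y_i|/\mu_1\to\infty$$
in probability.

Hold all other coordinates of a minimizer fixed. Then $\breve u_i$ minimizes
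$$f(x)=(x-y_i)^2/(2n)+f_1(x)+f_2(x),$$
where $f_1,f_2$ are the two penalties. The function $f_1$ is even, nondecreasing in $|x|$, $\mu_1$-Lipschitz, and constant for $|x|\ge a\mu_1$. For $0<x\le a\mu_1/2$, its outer derivative is at least $1/(4M)$ and its inner derivative is at least $\mu_1/2$. Moreover,
$$|f_2'(x)|\le2M\mu_2\tau^2(x^2+\tau^2)^{-3/2}=o(\mu_1).$$

Thus, uniformly over $i\notin A$,
$$f(x)-f(0)\ge\frac{x^2}{2n}+\frac{\mu_1}{8M}\min(|x|,a\mu_1/2)-o_P(\mu_1)|x|.$$
With probability tending to one this is positive for all $x\ne0$, so $\breve u_i=0$.

For $i\in A$, the Lipschitz bounds give $|\breve u_i-y_i|\le C\mu_1$. With probability tending to one, all these $|\breve u_i|$ then exceed $a\mu_1$, and stationarity gives $|\breve u_i-y_i|\le C\mu_2/\mu_1^3=o(1)$. Writing $N_A$ for the rows of $N$ in $A$, we obtain
$$\|\breve u-\sqrt{\lambda_1}\langle z,\tilde v\rangle u\|\le\|N_A\|_F+o(|A|^{1/2})=O_P\{(|A|\lambda_2)^{1/2}\}.$$
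Dividing by $\sqrt{\lambda_1}|\langle z,\tilde v\rangle|$ proves the upper bound.

For optimality we use Assouad's argument, holding the other datasets fixed. Let $k=|A|$ and $\delta^2=k\lambda_2/(8n\lambda_1)\to0$. Split $A$ into pairs. For $e\in\{-1,1\}^{\lfloor k/2\rfloor}$, give the $j$th pair the loadings $k^{-1/2}(\sqrt{1-\delta^2}\pm\delta e_j)$. Give any leftover coordinate the loading $k^{-1/2}$. Let $\Sigma_e$ be $(\lambda_1-\lambda_2)u_eu_e^\top$ plus the diagonal matrix with entries $\lambda_2$ on $A$ and $\min(1,\lambda_2)$ elsewhere.

For neighboring $e,e'$, the divergence between the samples is
$$n(\lambda_1-\lambda_2)^2\sin^2(u_e,u_{e'})/(2\lambda_1\lambda_2)\le1/2.$$
By Pinsker's inequality, under the uniform prior any estimator misses each $e_j$ with probability at least $1/4$. It therefore misses at least one eighth of them with probability at least $1/7$. Finally, $\sin^2(u_e,u_{e'})$ is at least $4\delta^2/k$ times the Hamming distance between $e$ and $e'$. Decoding $\hat u$ to the nearest $u_e$ shows that $\sin^2(\hat u,u)\ge\delta^2/C$ with probability at least $1/7$. □

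### Proof of Proposition 1

(i) The median of a chi-square variable is below its mean, so $c\ge\Pr(G_1\le1)\ge1/2$.

The upper bound uses a standard reliability argument [2]. If $\sum p_m=1$, then $Z=\sum p_mG_m$ has mean one and a log-concave density. Hence $\Lambda(x)=-\ln\Pr(Z>x)$ is convex, with $\Lambda(0)=0$. Since $\Lambda(Z)$ is standard exponential, Jensen's inequality gives $\Lambda(1)\le1$. Thus $\Pr(Z\le x)\le\Lambda(x)\le x$ for $x\le1$, and $\Pr(Z\le x)\le x$ is trivial for $x>1$. By scaling, $c\le1$.

Taking $p_m=(1-\delta)/M$ and using the law of large numbers shows that $c\to1$.

(iii) The left side of the equation for $a_r$ decreases on $(0,1]$ from infinity to a value below $n$. So $a_r$ exists, is unique, and is at least $(n-1)/n$. Put $\psi_1=a_r+rG$ and $\psi_2=\cdots=\psi_n=a_r$, and define
$$H=\tfrac12\sum_{j=1}^n\{(1-\psi_j^{-1})x_j^2-\ln\psi_j\}.$$
This is a function of $(y,q,G)$. It equals $\ln(dP_{\pi^*}/dP_{0,1})$, where under $\pi^*$ we have $\phi\sim\mathcal N(0,r)$ and $\sigma^2=a_r$. Its mean $I^*$ under $P_{\pi^*}$ is the stated formula, so $I_{\mathbb R}(r)\le I^*$.

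The mean $P_{\phi,\sigma}H$ is affine in $(\phi^2,\sigma^2)$, and the coefficient of $\sigma^2$ vanishes by the choice of $a_r$. Hence $P_\pi H=I^*$ whenever $\int\phi^2d\pi=r$. Next,
$$P_{0,\sigma}e^H=\mathrm E\prod_j\{\psi_j(1-\sigma^2)+\sigma^2\}^{-1/2}.$$
This is convex in $\sigma^2$ and equals one at $\sigma=1$. At $\sigma=0$, Jensen's inequality and the arithmetic–geometric mean inequality bound it by
$$\{a_r^{-(n-1)}\mathrm E\psi_1^{-1}\}^{1/2}\le\Big\{\frac{\mathrm E\psi_1^{-1}+(n-1)/a_r}{n}\Big\}^{n/2}=1.$$
So $P_{0,\sigma}e^H\le1$ for all $\sigma\in[0,1]$. The inequality

$$\mathrm{KL}(P\|Q)\ge Pf-\ln Qe^f, \tag{6}$$

with $f=H$, now gives $I_{\mathbb R}(r)\ge I^*$.

For $\mathbb D=\mathbb R_+$, take $f=H+\delta y|y|/\psi_1$, where $\delta=g_r/4$ and $g_r=\mathrm E(rG/\psi_1)\le1$. For $\mu\ge0$, the mean of $(\mu+\sigma\xi_1)|\mu+\sigma\xi_1|$ is at least $\mu^2$, because it vanishes at $\mu=0$ and has derivative $2\mathrm E|\mu+\sigma\xi_1|\ge2\mu$. Therefore $P_\pi f\ge I^*+\delta g_r$.

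Under $P_{0,\sigma}$ tilted by $e^H$, and given $G$, the variable $y$ is centered normal with variance at most $\psi_1$. By symmetry,
$$P_{0,\sigma}e^f\le\mathrm E\cosh(\delta\xi_1^2)\le(1-4\delta^2)^{-1/2}.$$
Then (6) gives $I_{\mathbb R_+}(r)-I^*\ge g_r^2/4+\frac12\ln(1-g_r^2/4)\ge g_r^2/12$.

(ii) Convexity follows from the joint convexity of KL. Taking $\phi=\sqrt r$, and $\sigma=1$ in both mixtures, gives $I_{\mathbb D}(r)\le r/2$. The stated lower bound follows from (iii) and $(n-1)/n\le a_r\le1$. Also $I^*>0$ for $r>0$, as it is the divergence between distinct laws. Together these facts give the bijection. □

### Proof of Lemma 1

By Proposition 1(ii), a supporting line of $I_{\mathbb D}$ at $r$ has slope in $(0,1/2]$. Multiply this line by a number slightly below one. Since $I_{\mathbb D}\ge0$, we obtain $t\in(0,1/2)$ and $L'>L$ such that

$$I_{\mathbb D}(r')-tr'\ge L'-tr\qquad\text{for all }r'\ge0. \tag{7}$$

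Add one point at infinity to each of $\mathbb D$ and $\mathcal X$, and let $P_{\infty,\sigma}$ be the point mass at infinity. For $h$ continuous on the compactified $\mathcal X$, define
$$\mathcal F(\pi,\pi_0;h)=t\int\sigma^2d\pi+P_\pi h+1-P^0_{\pi_0}e^{ty^2+h}.$$
This is affine and weakly continuous on the compact convex set of pairs $(\pi,\pi_0)$. It is concave and continuous in $h$. By Sion's minimax theorem [19], $\sup_h\min_{\pi,\pi_0}\mathcal F=\min_{\pi,\pi_0}\sup_h\mathcal F$.

The Donsker–Varadhan formula [9] states that, on a compact metric space, the supremum of the right side of (6) over continuous $f$ equals its left side. Apply it, after normalization, to the finite measure $dQ=e^{ty^2}dP^0_{\pi_0}$. Optimizing over additive constants in $h$ gives
$$\sup_h(P_\pi h+1-Qe^h)=\int\ln(dP_\pi/dQ)\,dP_\pi,$$
which is infinite unless $P_\pi\ll Q$.

Suppose that this integral is finite. Then $\pi$ does not charge infinity. Also $P_\pi y^2<\infty$ by (6), because $Qe^{\delta y^2}<\infty$ for small $\delta>0$. With $r'=\int\phi^2d\pi$ we have $P_\pi y^2=r'+\int\sigma^2d\pi$. Hence, by (7),
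$$\sup_h\mathcal F=\mathrm{KL}(P_\pi\|P^0_{\pi_0})-tr'\ge L'-tr.$$

Consequently, some $h$ satisfies $\mathcal F\ge L-tr$ for all $(\pi,\pi_0)$, in particular for point masses. Let $Z=\max_\sigma P_{0,\sigma}e^{ty^2+h}$. Since $-\ln Z\ge1-Z$, the function $h-\ln Z$ satisfies (4). For $\mathbb D=\mathbb R$, averaging it with its reflection in $y$ preserves (4), by symmetry and convexity. □

### Proof of Theorem 2: upper bounds

All bounds are uniform over the class and over the variables.

**Step 1: reduction to single variables.** After division by $\sqrt{\nu_m}$, (5) reads
$$x_{im}=\sqrt{G_m}\,\phi_{im}v_m+N_{im},\qquad\phi_m=(n_m\lambda_1^{(m)}/\nu_m)^{1/2}u_m,$$
where $G_m=\|z_m\|^2/n_m$ and $v_m=z_m/\|z_m\|$. The vector $N_{im}$ has iid $\mathcal N(0,\sigma_{im}^2)$ entries, with $\sigma_{im}\le1$. Put $y_{im}=\langle x_{im},v_m\rangle$. For each $i$, the triples $(y_{im},q_{im},G_m)$ are independent over $m$, with laws $P_{\phi_{im},\sigma_{im}}$.

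Let $\Omega$ be the event that, in every dataset, any $2s$ rows of the noise have total squared norm at most $16s\ell$. A union bound and a chi-square Chernoff bound give, for large $d$,
$$\Pr(\Omega^c)\le Me^{2s(\ell+1)}2^{s\bar n}e^{-4s\ell}\le Me^{-s\ell}.$$
By Condition 4, $\Omega^c$ contributes $o(1)$ to the risk.

Let $J=\{m:w_mG_m\ge s\ell^{5/4}\}$. Since $n_m\ge3$, we have $\Pr(G_m\le x)\le Cx^{3/2}$. Hence

$$\Pr(m\notin J)\le C\ell^{-33/8},\qquad w_m\Pr(m\notin J)\le Cs\ell^{-1/8}. \tag{8}$$

The datasets outside $J$ thus contribute $o(sM)$ to the risk.

The matrix formed in Step 1 of the algorithm is a best approximation to the data among matrices with at most $s$ nonzero rows. Compare it with the rank-one signal on the union of their row supports. On $\Omega$, they differ by at most $8\sqrt{s\ell}$ in Frobenius norm. Put $\epsilon=\ell^{-1/8}$. The perturbation inequalities of Weyl and Wedin then give, for $m\in J$ and up to a simultaneous change of sign of $(\hat u_m^0,\hat v_m)$,

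$$\|\hat u^0_m-u_m\|+\|\hat v_m-v_m\|+|\hat G_m/G_m-1|\le C\epsilon. \tag{9}$$

The signs cause no difficulty. Under rule (A), or with $h$ even, the estimated lines do not depend on them. In the remaining case, if $J\ne\emptyset$, the signal in dataset $m^*$ has singular value at least $\sqrt s\,\ell^{5/8}-16\sqrt{s\ell}$, so (9) also holds for $m^*$. As $\langle u_m,u_{m^*}\rangle\ge1/2$, the orientation step makes the sign in (9) common to all $m\in J$. A common change of sign does not affect the estimated lines. We may therefore assume (9) as written.

Define
$$F_{im}=\frac{\|N_{im}\|^2}{G_m},\qquad e_{im}=\frac{\langle N_{im},v_m\rangle}{\sqrt{G_m}},\qquad\hat e_{im}=\frac{\langle N_{im},\hat v_m\rangle}{\hat G_m^{1/2}}.$$
Then $\mathrm EF_{im}^{5/4}\le C$. On $\Omega$, for $m\in J$,

$$\tilde y_{im}=\gamma_m\phi_{im}+\hat e_{im},\qquad|\gamma_m-1|\le C\epsilon,\qquad|\hat e_{im}-e_{im}|\le C\epsilon F_{im}^{1/2},\qquad\hat e_{im}^2\le2F_{im}, \tag{10}$$

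where $\gamma_m=\langle v_m,\hat v_m\rangle(G_m/\hat G_m)^{1/2}$. Since $\|\phi_m\|^2\ge w_m$, we have $w_m\sin^2(\hat u_m,u_m)\le\gamma_m^{-2}\|\hat\phi_m-\gamma_m\phi_m\|^2$. The risk is thus at most

$$\{1+o(1)\}\sum_i\mathrm E\mathcal L_i+o(sM),\qquad\mathcal L_i=\mathbf 1_\Omega\sum_{m\in J}(\hat\phi_{im}-\gamma_m\phi_{im})^2. \tag{11}$$

Given $J$, the variables $G_m$, $m\in J$, are independent and stochastically larger than their unconditional versions. So (2) implies, for deterministic $p_m\ge0$ and $x\ge0$,

$$\mathrm E\Big[\Big(\sum_Jp_m\Big)\mathbf 1\Big\{\sum_Jp_mG_m\le x\Big\}\Big]\le cx\le x. \tag{12}$$

From now on we work on $\Omega$, fix $i$ and suppress it. Call the variable irrelevant if all $\phi_m=0$. At most $s$ variables are relevant. Put $V=\sum_m\|N_m\|^2$ and $Y=\sum_JG_m\phi_m^2$. Then $V$ is independent of the $G_m$, and

$$\Big(\sum_J\hat y_m^2\Big)^{1/2}\ge\{1-o(1)\}\sqrt Y-\sqrt V. \tag{13}$$

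**Step 2: part (a).** The variable $V$ is stochastically dominated by a chi-square variable with $o(\ell)$ degrees of freedom. An irrelevant variable is retained only if $V>2(1+\delta)\ell$. Hence, for large $d$,
$$\mathrm E\mathcal L\le C\,\mathrm E[V\mathbf 1\{V>2(1+\delta)\ell\}]\le e^{-(1+\delta/2)\ell}.$$
The irrelevant variables contribute $o(s)$ in total.

For a relevant variable, retention contributes at most $2\sum_m\mathrm EF_m=o(\ell)$. Apply (13), and then (12) conditionally on $V$. Discarding contributes at most
$$\{c+o(1)\}\,\mathrm E\{\sqrt{2(1+\delta)\ell}+\sqrt V\}^2=\{2c(1+\delta)+o(1)\}\ell.$$
Since $\delta$ is arbitrary, (11) gives the upper bound in (a).

For (b), we may pass to a subsequence along which $\ell/M\to L_0\in[0,\infty]$. If $L_0=\infty$, both bounds in (b) follow from those in (a) and Proposition 1. Otherwise, fix $r>I_{\mathbb D}^{-1}(L_0)$ and $L\in(L_0,I_{\mathbb D}(r))$, and use rule (B).

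**Step 3: irrelevant variables in part (b).** The function $h$ is continuous and has a limit at infinity. So (9) gives, uniformly over $m\in J$,

$$h(\pm\hat y_m,q_m,\hat G_m)-h(\pm y_m,q_m,G_m)=o(1). \tag{14}$$

Hence, for a deterministic $\epsilon'\to0$, each summand of $T$ is at most
$$H_m^\pm=ty_m^2+h(\pm y_m,q_m,G_m)+\epsilon'(1+q_m^2)+\mathbf 1\{m\notin J\}\{t(q_m^2-y_m^2)+2\|h\|_\infty\}.$$
These variables are defined on the whole probability space and are independent over $m$. They satisfy $H_m^\pm\le C+t'q_m^2$ for a fixed $t'<1/2$.

For an irrelevant variable, (4), (8) and uniform integrability give $\mathrm Ee^{H_m^\pm}\le1+o(1)$. Also $\mathrm E(F_me^{H_m^\pm})\le C$. Since $|\hat\phi_m|\le|\hat e_m|$,
$$\mathrm E\mathcal L\le2e^{-ML}\sum_\pm\sum_m\mathrm E\big(F_me^{\sum_{m'}H^\pm_{m'}}\big)\le CMe^{-ML+o(M)}.$$
As $d=se^\ell$ and $L>L_0$, the total contribution is $o(sM)$.

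**Step 4: relevant variables in part (b), bounds in probability.** By symmetry, assume that all $\phi_m\in\mathbb D$. Let $\bar\phi_m$ and $\bar y_m$ be $\phi_m$ and $\tilde y_m$ clipped to $[-K,K]$. Define the deterministic quantities
$$B=\sum_m\bar\phi_m^2,\qquad p_m=\phi_m^2-\bar\phi_m^2,\qquad U=\{m:|\phi_m|>K/4\}.$$
Then $|U|\le16B/K^2$. By (8), $K^2|J^c|=o_P(M)$.

*Discarding.* Given the $z_m$, the sum $\sum_J\sqrt{G_m}\phi_m\langle N_m,v_m\rangle$ is centered normal with variance at most $Y$. Expanding squares and using (9) gives
$$\sum_J\hat y_m^2=Y+\sum_m\sigma_m^2+o_P(M+Y).$$
By (14), Chebyshev's inequality and (4),
$$T\ge tY+\sum_m(t\sigma_m^2+P_{\phi_m,\sigma_m}h)-o_P(M+Y)\ge ML+t(Y-Mr)-o_P(M+Y).$$
The variance of $\sum_mG_m\bar\phi_m^2$ is at most $K^2B$. Thus $Y=B+\sum_Jp_mG_m+o_P(M+B)$. Fix $\delta>0$. Outside an event of vanishing probability, discarding implies

$$B+\sum_Jp_mG_m\le M(r+\delta)\qquad\text{and}\qquad\mathcal L\le\{1+o(1)\}\Big(B+\sum_Jp_m\Big). \tag{15}$$

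*Retention.* For $m\in J$, write $\bar y_m=\bar\phi_m+\hat e_m+\zeta_m$. Adding $\hat e_m$ to $\gamma_m\phi_m$ changes its clipped value by an amount between $0$ and $\hat e_m$. The change is exactly $\hat e_m$ if $m\notin U$ and $|\hat e_m|\le K/2$. By (10),
$$|\zeta_m|\le C\epsilon|\bar\phi_m|+(2F_m)^{1/2}\mathbf 1\{m\in U\text{ or }F_m>K^2/8\}.$$
Taking expectations of squares shows that $\sum_J\zeta_m^2=o_P(M+B)$.

By (10), the weak law for independent uniformly integrable variables, and the bound $\mathrm E(\sum_J\bar\phi_me_m)^2\le\omega B$,
$$\sum_J\hat e_m^2=\omega\sum_m\sigma_m^2+o_P(M),\qquad\sum_J\bar\phi_m\hat e_m=o_P(M+B).$$
It follows that $\sum_m\bar y_m^2=B+\omega\sum_m\sigma_m^2+o_P(M+B)$.

Next, put $\check\sigma_m^2=(q_m^2-y_m^2)/\{(n-1)G_m\}$. It has mean $\omega\sigma_m^2$ and is at most $F_m$. For $m\in J$, (9) gives

$$|\hat\sigma_m-\check\sigma_m|\le C\epsilon(|\phi_m|+F_m^{1/2}). \tag{16}$$

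Replacing $\hat\sigma_m$ by $\check\sigma_m$ in $\sum_m\min(\hat\sigma_m^2,K)$ thus changes this sum by at most
$$K|U|+K|J^c|+C\epsilon\Big(B+\sum_mF_m\Big)=o_P(M+B).$$
By the weak law, the new sum is $\omega\sum_m\sigma_m^2+o_P(M)$. We conclude that $\hat B=B+o_P(M+B)$.

Without shrinkage, the loss is $\sum_J\hat e_m^2\le M\omega+o_P(M)$. With soft thresholding, it is
$$\sum_J(\hat e_m-\bar y_m)^2=\sum_J(\bar\phi_m+\zeta_m)^2=B+o_P(M+B).$$
The algorithm chooses between these by comparing $\hat B$ with $M\omega$. Hence, outside an event of vanishing probability, retention implies

$$\mathcal L\le\min(B,M\omega)+\delta M. \tag{17}$$

**Step 5: expectations.** We show that $\mathcal L/M$ is bounded in $L^{5/4}$. The exceptional events in Step 4 then contribute $o(M)$. There are three cases.

*No shrinkage.* Here $\mathcal L\le2\sum_mF_m$.

*Soft thresholding.* By (10) and (16), $\min(\hat\sigma_m^2,K)\le CF_m+\bar y_m^2/2$ for $m\in J$ and large $d$. Together with $\hat B\le M\omega$, this gives
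$$\mathcal L\le2\sum_J(\hat e_m^2+\bar y_m^2)\le C\Big(M+\sum_mF_m+K|J^c|\Big).$$
The right side has $L^{5/4}$ norm $O(M)$, by (8).

*Discarding.* Since $h$ is bounded, (13) gives $Y\le C(M+V)$. The loss is zero if $\sum_J\phi_m^2=0$. Otherwise, by Jensen's inequality,
$$\mathcal L\le2\sum_J\phi_m^2\le C(M+V)\frac{\sum_J\phi_m^2}{Y}\le C(M+V)\frac{\sum_J\phi_m^2/G_m}{\sum_J\phi_m^2}.$$
The last ratio is independent of $V$. Given $J$, it is a weighted average of variables with bounded $5/4$ moments.

We can now conclude. If $B>M(r+\delta)$, then (15) is impossible, and (17) gives $\mathrm E\mathcal L\le M\{\omega+\delta+o(1)\}$. If $B\le M(r+\delta)$, then (12), (15) and (17) give
$$\mathrm E\mathcal L\le B+\delta M+\{M(r+\delta)-B\}+o(M)=M\{r+2\delta+o(1)\}.$$
Insert these bounds in (11), and let $\delta\downarrow0$ and $r\downarrow I_{\mathbb D}^{-1}(L_0)$. This proves the upper bound in (b). □

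### Proof of Theorem 2: lower bounds

**Step 1: a submodel.** Set $\phi_{1m}=\sqrt{w_m}$ and $\sigma_{1m}=0$. For $i\ge2$, take $\sigma_{im}\in[0,1]$ and an array $\Phi=(\phi_{im})_{i\ge2}$ with entries in $\mathbb D$. Require that $\Phi$ have at most $s-1$ nonzero rows and satisfy

$$\phi_{im}^2\le C\ell,\qquad\sum_m\phi_{im}^2\le C(M+\ell). \tag{18}$$

With $\phi_m=(\phi_{im})_{i\le d}$, define
$$\Sigma^{(m)}=\nu_m\{\phi_m\phi_m^\top/n_m+\mathrm{diag}(\sigma_{1m}^2,\ldots,\sigma_{dm}^2)\}.$$
By Weyl's inequality and Condition 4, $\lambda_2^{(m)}\le\nu_m$ and $1\le\lambda_1^{(m)}/\lambda_m\le1+O(\ell^{-3})$. The eigenvector equation gives
$$u_{im}\propto\phi_{im}/(\lambda_1^{(m)}/\nu_m-\sigma_{im}^2).$$
So $u_m$ has the support and signs of $\phi_m$, and $u_{1m}\to1$ uniformly. The submodel therefore lies in $\mathcal P_{\mathbb D}$ for large $d$. Moreover, $\sqrt{w_m}\,u_{1m}u_{im}=\{1+o(1)\}\phi_{im}$ uniformly.

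Given any estimator, put $\hat\phi_{im}=\sqrt{w_m}\,\hat u_{1m}\hat u_{im}$. Since
$$\sin^2(\hat u,u)=\tfrac12\|\hat u\hat u^\top-uu^\top\|_F^2\ge\sum_{i\ge2}(\hat u_1\hat u_i-u_1u_i)^2,$$
the square root of its loss is at least $\|\hat\Phi-\Phi\|_F-o[\{s(M+\ell)\}^{1/2}]$. Projecting $\hat\Phi$ onto a ball of radius $\{Cs(M+\ell)\}^{1/2}$ that contains all admissible $\Phi$ can only decrease this distance.

We use priors with independent rows satisfying (18), as is classical for sparse means [7]. The number $k$ of active rows is either exactly $s-1$, or binomial with parameters $d-1$ and $\varepsilon=(1-\delta)s/d$. In both cases $\mathrm E[(s+k)\mathbf 1\{k\ge s\}]=o(s)$, because $s\to\infty$. For the projected estimator, inadmissible arrays thus contribute $o\{s(M+\ell)\}$. Hence

$$R_{\mathbb D}\ge\mathcal B-o\{s(M+\ell)\}, \tag{19}$$

where $\mathcal B$ is the Bayes risk for estimating $\Phi$ in squared Frobenius norm.

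The rescaled rows of the data can be written as $\phi_{im}z_m/\sqrt{n_m}+\sigma_{im}\xi_{im}$, with independent standard normal vectors $z_m$ and $\xi_{im}$. The first row reveals $z_m$. Given the $z_m$, the other rows are independent, so $\mathcal B$ is a sum of Bayes risks for single rows.

**Step 2: the oracle term.** Take $\sigma_{im}=1$ for $i\ge2$. For $2\le i\le s$, draw the $\phi_{im}$ independently from a smooth, compactly supported density on $\mathbb R_+$ with Fisher information $\iota$. Set the other rows to zero.

The van Trees inequality [11] bounds the Bayes risk below by the reciprocal of the sum of the data and prior informations. Applied given $z_m$, it yields $\mathcal B\ge(s-1)M\,\mathrm E(G+\iota)^{-1}$. Dilating the density makes $\iota$ arbitrarily small. Here $\|\Phi\|_F^2\le CsM$, so the error in (19) is $o(sM)$. Therefore

$$R_{\mathbb D}\ge R^{\rm or}_{\mathbb D}\ge\{1-o(1)\}sM\omega. \tag{20}$$

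In the last two steps, each row is active with probability $\varepsilon$. Let $\Lambda$ be the likelihood ratio of an active row to an inactive row, and let $\Pi$ be the posterior probability of activity. Then

$$\Pi\le\varepsilon\Lambda/(1-\varepsilon),\qquad\mathrm E\Pi^2=\varepsilon\,\mathrm E(\Pi\mid\text{active}). \tag{21}$$

**Step 3: part (a).** Along a subsequence, either $(M,n_1,\ldots,n_M)$ is constant or $M\to\infty$. In the first case, fix a vector $p$ that attains (2) within $\delta$. In the second, take $p_m=(1-\delta)/M$, which does so asymptotically.

Let $\sigma_{im}=1$ for $i\ge2$, and let every active row equal the vector $\phi$ with entries $\{2(1-\delta)\ell p_m\}^{1/2}$. Given activity and the $z_m$, we have $\ln\Lambda\sim\mathcal N(Y/2,Y)$, where $Y=2(1-\delta)\ell\sum p_mG_m$. On the event $\{\sum p_mG_m\le1\}$, this gives $\ln(\varepsilon\Lambda)\le-\delta\ell+O_P(\sqrt\ell)$, so $\Pi\to0$ there.

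The posterior mean of the row is $\Pi\phi$. By (21),
$$\mathcal B=(d-1)\varepsilon\|\phi\|^2\,\mathrm E(1-\Pi\mid\text{active})\ge2(1-\delta)^2\{c-\delta-o(1)\}s\ell.$$
With (19), and $\delta\downarrow0$, this proves the lower bound in (a).

**Step 4: part (b).** The case $L_0=0$ follows from (20), and the case $L_0=\infty$ from (a). Let $0<L_0<\infty$ and $0<r<I_{\mathbb D}^{-1}(L_0)$. Choose $(\pi,\pi_0)$ in (3) with divergence below $L_0$.

We may assume that $\pi$ has bounded support, at the cost of an arbitrarily small change in $r$. Indeed, condition $\pi$ on $|\phi|\le x$ and let $x\to\infty$. The resulting densities with respect to $P^0_{\pi_0}$ converge to the original density and are eventually at most twice it. The divergences therefore converge, by dominated convergence.

For an active row, draw $(\phi_{im},\sigma_{im})_{m\le M}$ iid from $\pi$. For an inactive row, set $\phi_{im}=0$ and draw the $\sigma_{im}$ iid from $\pi_0$. Given $z_m$ and $(y_{im},q_{im})$, the direction of the component of $x_{im}$ orthogonal to $z_m$ is uniform in both cases.

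Thus, given activity, $\ln\Lambda$ is a sum of $M$ iid terms with mean $\mathrm{KL}(P_\pi\|P^0_{\pi_0})<L_0$. By the law of large numbers and (21), $\Pi\to0$ in probability. The posterior mean of the row has squared norm at most $CM\Pi^2$. Hence
$$\mathcal B\ge(d-1)\varepsilon M\{r-C\,\mathrm E(\Pi\mid\text{active})\}=\{(1-\delta)r-o(1)\}sM.$$
Let $\delta\downarrow0$ and $r\uparrow I_{\mathbb D}^{-1}(L_0)$. Together with (19) and (20), this proves the lower bound in (b). □

### Proof of Corollary 1

If the supports are known to lie in $\{1,\ldots,s\}$, take $\hat\phi_{im}=\tilde y_{im}\mathbf 1\{i\le s\}$. By (10) and (11), the risk is at most $\{1+o(1)\}sM\omega$, which matches (20).

Along any subsequence with bounded $M$, Theorem 2(a) gives $R_{\mathbb D}/R^{\rm or}_{\mathbb D}\to\infty$. If $M\to\infty$, Theorem 2(b) shows that this ratio is asymptotic to $\max\{1,I_{\mathbb D}^{-1}(\ell/M)/\omega\}$. This proves the equivalence. The remaining claims follow from Theorem 2 and the strict inequality $I_{\mathbb R_+}>I_{\mathbb R}$ on $(0,\infty)$. □
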